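# How Many Cut Points Does the Binarization of a Probabilistic Constraint Require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pattern-based approach to joint probabilistic constraints binarizes a $d$-variate distribution and uses one binary variable per cut point. We ask how many cut points are needed, in the worst case over all finite sets of scenarios, to separate the points that attain a fixed probability level $p$ from those that fall below $p-\varepsilon$. For each fixed $d\ge3$, the answer is asymptotic to $(1-p)d^2/\varepsilon$ as $\varepsilon\to0$. Equally spaced marginal quantiles are thus optimal in the worst case, including the constant. The conclusion changes if $\varepsilon$ is fixed and $d$ grows: every distribution can then be binarized with $o(d^2)$ cut points, although some require $d^{2-o(1)}$. The proofs use lattice points in convex position, the regularity lemma, and Ruzsa–Szemerédi graphs. For distributions with a Gaussian copula and small $\varepsilon$, the worst-case number drops to order $d\ln d/\varepsilon$.

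*Subject classifications:* Programming: stochastic; Probabilistic Constraint; Binarization; Cut Point; Extremal Combinatorics

## 1. Problem Formulation, Literature Review, and Contributions

We study the size of Boolean reformulations of the problem

$$\begin{aligned}\min\ & q^{\mathsf T}x\\ \text{subject to }& Ax\ge b,\quad x\ge 0,\\ &\mathbb P(h_jx\ge\xi_j,\ j\in J)\ge p .\end{aligned}\tag{1}$$

Here $J=\{1,\dots,d\}$ and $0<p<1$. The random vector $\xi$ has distribution function $F$, marginals $F_j$, and quantiles $F_j^{-1}(t)=\min\{z:F_j(z)\ge t\}$. Its components may be dependent. We write $\alpha=1-p$, and call $y\in\mathbb R^d$ *$p$-sufficient* if $F(y)\ge p$.

### 1.1. Literature Review

Problem (1) can be reformulated with one binary variable per $p$-efficient point (Prékopa, 1990) or per scenario (Luedtke et al., 2010). Lejeune (2012) instead compares each $h_jx$ with a list of *cut points*. If the list is *consistent*, these comparisons decide whether the probabilistic constraint holds, and one binary variable per cut point is enough. Kogan and Lejeune (2014) extend the method to random technology matrices. Both papers emphasize that the number of binary variables is decoupled from the number of scenarios. This is so when the marginal supports are fixed, but not in general (Example 1).

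Cut points originate in the logical analysis of data, where Boros et al. (1997) study their minimization for a given data set. We know of no earlier determination of the number needed for a probabilistic constraint.

The closest quantitative results concern boxes anchored at the origin. For the uniform distribution on the cube, Doerr et al. (2005) construct non-equidistant grids on whose cells $F$ varies little. Gnewuch (2008) and Suzuki (2026) study covers for that distribution which need not be grids.

For arbitrary distributions, the standard tool is the union bound over marginal quantiles (Proposition 5). Cattaneo et al. (2025) show, for the concentration of $\max_j\xi_j$, that the linear dependence on $d$ in such bounds is unavoidable. Tightness at one point does not give a lower bound for our problem, because $d$ additional cut points represent that point exactly.

Our tools come from extremal combinatorics: the spheres of Behrend (1946), the regularity lemma of Szemerédi (1978), and dense graphs that decompose into induced matchings (Ruzsa and Szemerédi, 1978; Alon et al., 2013). The last two play analogous roles in the sparsification of graphs for matching problems (Goel et al., 2012; Assadi et al., 2023).

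### 1.2. Motivation and Contributions

A bound that is independent of the scenarios requires a tolerance $\varepsilon$ on the probability level. Let $N(d,p,\varepsilon)$ be the worst-case number of cut points needed for this tolerance (Definition 3). The cut points may be chosen with full knowledge of the joint distribution. Table 1 lists our results.

**Table 1** Worst-Case Number of Cut Points for Fixed $p$

| Regime | Number of cut points | Theorem |
|---|---|---|
| $d=2$, $\varepsilon\to0$ | $(1+o(1))\,2\alpha/\varepsilon$ | 10 |
| $d\ge3$ fixed, $\varepsilon\to0$ | $(1+o(1))\,\alpha d^2/\varepsilon$ | 10 |
| $d\to\infty$, $\varepsilon\le e^{-c\sqrt{\ln d\ln\ln d}}$ | $(1+o(1))\,\alpha d^2/\varepsilon$ | 11 |
| $d\to\infty$, $\varepsilon\in(0,p)$ fixed | $o(d^2)$, and at least $d^{2-o(1)}$ | 13, 15 |
| Gaussian copulas, $d\ge2$, $\varepsilon\le\alpha p/8$ | $\Theta(d\ln d/\varepsilon)$ | 18 |

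In particular, the limits in $d$ and $\varepsilon$ do not commute:

$$\lim_{d\to\infty}\lim_{\varepsilon\to0}\frac{\varepsilon N(d,p,\varepsilon)}{\alpha d^2}=1,\qquad \lim_{\varepsilon\to0}\lim_{d\to\infty}\frac{\varepsilon N(d,p,\varepsilon)}{\alpha d^2}=0 .$$

The lower bounds apply to every Boolean function of the binarized data, including disjunctive normal forms, threshold forms, and decision trees. They count cut points. Formulations that encode the choice of a cut point logarithmically (Vielma and Nemhauser, 2011) can have fewer binary variables.

Section 2 defines consistency with a tolerance. Sections 3 and 4 treat small and fixed tolerances. Section 5 considers Gaussian dependence, and Section 6 concludes.

## 2. Binarization of $(F,p)$ with a Tolerance

This section relates consistency to problem (1) and recalls the quantile construction.

### 2.1. Consistent Sets of Cut Points

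A set of cut points $C$ consists of finite sets $C_j=\{c_{1j},\dots,c_{n_jj}\}\subset\mathbb R$, $j\in J$. Its size is $|C|=\sum_jn_j$. The *binary image* $\beta(y)$ of $y\in\mathbb R^d$ has $\beta_{ij}(y)=1$ if $y_j\ge c_{ij}$, and $\beta_{ij}(y)=0$ otherwise.

Let $\lfloor y\rfloor_j$ be the largest element of $C_j$ not exceeding $y_j$. If there is none, we set $\lfloor y\rfloor_j=-\infty$ and $F(\lfloor y\rfloor)=0$.

**Definition 1** *Let $0\le\varepsilon<p$. The set $C$ is **$\varepsilon$-consistent** for $(F,p)$ if $\beta(y)\ne\beta(y')$ whenever $F(y)\ge p$ and $F(y')<p-\varepsilon$.*

For $\varepsilon=0$, this is the consistency requirement of Lejeune (2012), imposed on all points of $\mathbb R^d$.

**Lemma 2** *The following are equivalent:*

*(a) $C$ is $\varepsilon$-consistent.*

*(b) $F(y)\ge p$ implies $F(\lfloor y\rfloor)\ge p-\varepsilon$.*

*(c) Some Boolean function $f$ satisfies $\{F\ge p\}\subseteq\{y:f(\beta(y))=1\}\subseteq\{F\ge p-\varepsilon\}$.*

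**Proof:** Assume (a) and $F(y)\ge p$. If $\lfloor y\rfloor_j=-\infty$, decreasing $y_j$ drives $F$ to zero without changing the image, which is impossible. Hence $\lfloor y\rfloor$ is finite. It has the same image as $y$, which gives (b).

Given (b), let $f$ be the disjunction of the terms $\bigwedge_j[y_j\ge c_j]$ over all $c\in\prod_jC_j$ with $F(c)\ge p-\varepsilon$. This gives (c), which clearly implies (a). □

Built on $C$ at level $p-\varepsilon$, the formulation `DEIP` of Lejeune (2012) has $|C|$ binary variables. They select a point $c\in\prod_jC_j$ with $F(c)\ge p-\varepsilon$ and impose $h_jx\ge c_j$, $j\in J$. If $C$ is $\varepsilon$-consistent, then by (b) an optimal solution has reliability at least $p-\varepsilon$ and costs no more than the optimum of (1).

**Example 1** *Let $d=2$, $p=0.9$, and $n=50{,}000$, with equally likely realizations $(k,n+1-k)$, $k=1,\dots,n$. The minimal $p$-sufficient points are the integer points of $[pn,n]^2$ with $y_1+y_2=(1+p)n$. For $\varepsilon=0$, each of their coordinates must be a cut point, so $2(\alpha n+1)=10{,}002$ cut points are needed. For $\varepsilon=0.01$, Proposition 5 shows that 20 suffice.*

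From now on, $0<\varepsilon<p$.

**Definition 3** *The minimum size of an $\varepsilon$-consistent set is denoted by $n(F,p,\varepsilon)$. Its supremum over all $d$-variate distributions with finite support is $N(d,p,\varepsilon)$.*

The next lemma allows continuous distributions in lower bounds.

**Lemma 4** *For any distribution $F$ on $\mathbb R^d$ and $0<\eta<\min(\alpha,p-\varepsilon)$, we have $N(d,p,\varepsilon)\ge n(F,p+\eta,\varepsilon+2\eta)$.*

**Proof:** By the multivariate Glivenko–Cantelli theorem, some empirical distribution $F'$ satisfies $\sup|F-F'|\le\eta$. An $\varepsilon$-consistent set for $(F',p)$ is $(\varepsilon+2\eta)$-consistent for $(F,p+\eta)$. □

### 2.2. Quantile Cut Points

The *quantile grid of mesh $\sigma$* for component $j$ is $\{F_j^{-1}(p+i\sigma):0\le i<\alpha/\sigma\}$, with $i$ an integer. Its *gaps* are the open intervals between consecutive cut points and the open half-line above the last one. Each gap contains $\xi_j$ with probability at most $\sigma$.

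**Proposition 5** *We have $N(d,p,\varepsilon)\le d\lceil\alpha d/\varepsilon\rceil$ and $N(2,p,\varepsilon)\le2\lceil\alpha/\varepsilon\rceil$.*

**Proof:** Use mesh $\varepsilon/d$ in every component. If $F(y)\ge p$, then $y_j\ge F_j^{-1}(p)$, so $(\lfloor y\rfloor_j,y_j]$ is empty or lies in a gap. The union bound gives $F(y)-F(\lfloor y\rfloor)\le\varepsilon$.

For $d=2$, use mesh $\varepsilon$ for $C_1$. For each $c\in C_1$, put $\min\{z:F(c,z)\ge p-\varepsilon\}$ in $C_2$. If $F(y)\ge p$, then $F(\lfloor y\rfloor_1,y_2)\ge p-\varepsilon$. The choice of $C_2$ then gives $F(\lfloor y\rfloor)\ge p-\varepsilon$. □

## 3. Optimality of Quantile Cut Points for Small Tolerances

We now construct distributions for which the union bound is tight on many boxes at once. The boxes have disjoint projections on every axis, so no cut point can serve two of them.

### 3.1. Distribution Functions That Are Affine on Many Boxes

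**Definition 6** *A **$d$-frame** of dimension $r$ and radius $D\in\mathbb N$ consists of points $v_1,\dots,v_d\in\mathbb Z^r$ and linear forms $\ell_1,\dots,\ell_d$, each injective on $\mathbb Z^r$, such that $\ell_j(v_i)<\ell_j(v_j)$ for $i\ne j$ and*

$$P=\{z\in\mathbb Z^r:\ell_j(z)\le\ell_j(v_j)\text{ for all }j\}\subseteq[-D,D]^r .$$

**Lemma 7** *(i) A $d$-frame exists for every $d\ge2$. (ii) If the positive integers $r,L$ satisfy $r\ge4$, $d\ge2r$, and $L^{r-2}\ge3rd$, there is a $d$-frame of dimension $r$ and radius $2L+1$.*

**Proof:** We first ignore injectivity.

*(i)* Take $r=d-1$. For $j<d$, let $v_j=e_j$ and $\ell_j(z)=z_j$. Let $v_d=-\sum_ie_i$ and $\ell_d(z)=-\sum_iz_i$. The inequalities defining $P$ describe a simplex.

*(ii)* We use Behrend's (1946) argument. The squared norm takes at most $3rL^2$ values on $\{L+1,\dots,2L\}^r$, so at least $d$ points share one value $R$. Take $d-2r$ of these points $v$, with the forms $\langle v,z\rangle$. Add the $2r$ points $\pm(2L+1)e_i$, with the forms $\pm z_i$. The strict inequalities hold because $\langle v,v'\rangle<R$ for distinct points of the sphere, and $2L(2L+1)<4(L+1)^2\le R$.

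Finally, perturb each form so that its coefficients are linearly independent over $\mathbb Q$. A sufficiently small perturbation preserves the strict inequalities. It keeps the polyhedron bounded in (i), and inside $(-2L-2,2L+2)^r$ in (ii). □

Given a frame and an integer $m\ge1$, let

$$S=\{1,\dots,m\}^r,\qquad K=\{1-D,\dots,m+D\}^r,\qquad \kappa=|P|-d .$$

**Lemma 8** *There are a random vector $\zeta\in\mathbb R^d$ and points $z^s\in\mathbb R^d$, $s\in S$, such that:*

*(i) For $s\ne s'$, we have $|z^{s'}_j-z^s_j|\ge2$ for all $j$, and $z_j^{s'}\ge z^s_j+2$ for some $j$.*

*(ii) For $s\in S$ and $t\in[0,1]^d$,*

$$\mathbb P(\zeta\le z^s+t)=\frac{\kappa+t_1+\dots+t_d}{|K|}.$$

**Proof:** Scale the forms so that their distinct values on the integer points of $[-m-2D,m+2D]^r$ differ by at least 2. Let $k$ be uniform on $K$, and let $U$ be independent of $k$ and uniform on $(0,1)$. Define

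$$z^s_j=\ell_j(s),\qquad\zeta_j=\ell_j(k-v_j)+U .$$

*(i)* The first claim follows from injectivity. If the second failed, $P$ would contain $v_1+i(s'-s)$ for all integers $i\ge0$, contrary to its boundedness.

*(ii)* Note that $s+P\subseteq K$, and condition on $k$.

- If $k-s\notin P$, then $\ell_j(k-v_j)\ge z_j^s+2$ for some $j$, and the event fails.
- If $k-s\in P\setminus\{v_1,\dots,v_d\}$, then $\ell_j(k-v_j)\le z_j^s-2$ for all $j$, and the event holds.
- If $k-s=v_j$, all components other than $j$ have this slack, and the event reduces to $U\le t_j$. □

We call $z^s+[0,1]^d$ the *box* of $s$.

### 3.2. Fixed Dimension

On one box, cut points can be saved by aligning them with the hyperplane on which $F=p$. For $d\ge3$, we prevent this by adding small atoms.

Choose $\Delta\subset\{0,1,2\}^d$ as follows. For odd $d$, take all permutations $(\delta_1,\delta_2,\delta_3)$ of $(0,1,2)$, each followed by copies of the pair $(\delta_1,2-\delta_1)$. For even $d\ge4$, take $(\delta,2-\delta)$ followed by copies of $(\delta',2-\delta')$, for all $\delta,\delta'\in\{0,1,2\}$. Then $|\Delta|\ge6$, every element has coordinate sum $d$, and a uniformly chosen element has uniform coordinates.

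For an integer $a\ge1$, put $B=3^a$ and

$$I=\Big\{\sum_{l=1}^a3^{l-1}\delta^l:\ \delta^1,\dots,\delta^a\in\Delta\Big\}\subseteq\{0,\dots,B-1\}^d .$$

Then $|I|\ge2^aB$, and every $i\in I$ has coordinate sum $d(B-1)/2$. A uniform element of $I$ has uniform coordinates.

Similarly, for independent uniform $\delta^l\in\Delta$, the vector

$$u=\sum_{l\ge1}3^{-l}\delta^l\tag{2}$$

has coordinates uniform on $[0,1]$ and coordinate sum $d/2$. Digit constructions of uniform variables with a constant sum are known (Gerow and Holbrook, 1996).

**Lemma 9** *Let $d\ge3$ and $0<\gamma<1/2$. For large $a$, there are numbers $\theta_i\in[0,3]$, $i\in I$, with the following property. Let $\lambda_j^\pm:\{0,\dots,B-1\}\to[0,\infty)$ be arbitrary, and put $\Lambda^\pm(i)=\sum_j\lambda^\pm_j(i_j)$. If $\Lambda^-(i)+\Lambda^+(i)\ge1+2\gamma$ for at least $\gamma|I|$ elements of $I$, then some $i\in I$ satisfies*

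$$2-\Lambda^+(i)<\theta_i<1+\Lambda^-(i).\tag{3}$$

**Proof:** Truncate each value of $\lambda_j^\pm$ at 2, and round it down to a multiple of $\gamma/(2d)$. The intervals in (3) can only shrink, and a sum that was at least $1+2\gamma$ remains at least $1+\gamma$. It therefore suffices to treat at most $(4d/\gamma+1)^{2dB}$ rounded systems, each with at least $\gamma|I|$ such sums.

For each of these sums, the part of $[0,3]$ allowed by (3) has length

$$\min(\Lambda^-(i),2)+\min(\Lambda^+(i),2)-1\ge\gamma .$$

Draw the $\theta_i$ independently and uniformly from $[0,3]$. The probability that some rounded system has no solution of (3) is at most

$$(4d/\gamma+1)^{2dB}\exp(-\gamma^22^aB/3),$$

which is below 1 for large $a$. □

**Theorem 10** *For fixed $p$ and $d$,*

$$\lim_{\varepsilon\to0}\varepsilon N(d,p,\varepsilon)=\begin{cases}2\alpha,&d=2,\\ \alpha d^2,&d\ge3.\end{cases}$$

**Proof:** Proposition 5 gives the upper bounds.

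*(i) The case $d=2$.* Take $\xi=(U,1-U)$ with $U$ uniform on $(0,1)$, so that $F(y)=\max(y_1+y_2-1,0)$ on $[0,1]^2$. Apply Lemma 2(b) to the points of this square with $y_1+y_2=1+p$. It shows that the intervals $[c,c+\varepsilon]$, $c\in C_j$, cover $[p,1]$ for each $j$. Hence $|C|\ge2\alpha/\varepsilon$, and Lemma 4 with $\eta\to0$ gives the claim.

*(ii) The distribution for $d\ge3$.* Fix $\gamma\in(0,1/2)$, and take $B$, $I$, and $\theta$ from Lemma 9. Fix a $d$-frame and an $m$ so large that $|S|\ge(1-\gamma)|K|$ and $|P|\le p|K|/2$. None of these choices depends on $\varepsilon$. Put $w=\alpha/|K|$, and suppose that

$$\varepsilon<p/4,\qquad3\varepsilon|S||I|<w.\tag{4}$$

Let $F$ consist of:

- the law of $\zeta$, with total mass $\alpha$;
- an atom of mass $\theta_i\varepsilon$ at $z^s+i/B$, for every $s\in S$ and $i\in I$;
- an atom of mass $p-w(\kappa+d/2)-2\varepsilon$ below all boxes;
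- the remaining mass at a point strictly above all boxes.

The masses are nonnegative by (4).

Let $u'\in[0,1)^d$. By Lemma 8(i), the inequality $z^{s'}+i'/B\le z^s+(i+u')/B$ forces $s'=s$. It then forces $i'\le i$, and hence $i'=i$ because the coordinate sums agree. Lemma 8(ii) now gives

$$F\Big(z^s+\frac{i+u'}B\Big)=p+\varepsilon(\theta_i-2)+\frac wB\Big(\sum_ju'_j-\frac d2\Big).\tag{5}$$

*(iii) Cut points in one box.* Let $C$ be $\varepsilon$-consistent and fix $s$. Let $\nu_j$ be the number of elements of $C_j$ in $[z^s_j,z^s_j+1]$. Together with the points $z_j^s+l/B$, $l=0,\dots,B$, they divide this interval into at most $\nu_j+B$ open *pieces*.

Draw $u$ as in (2). Almost surely, each point $z_j^s+(l+u_j)/B$ with $0\le l<B$ lies inside a piece. Let $\lambda^-_j(l)$ and $\lambda_j^+(l)$ be $w/\varepsilon$ times its distances to the left and right ends of that piece.

For $i\in I$, consider the product of pieces that contains $z^s+(i+u)/B$, and let $g_1,\dots,g_d$ be its side lengths. All its points have the same binary image. By (5), $F$ takes on it every value strictly between

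$$p+\varepsilon(\theta_i-2-\Lambda^-(i))\quad\text{and}\quad p+\varepsilon(\theta_i-2+\Lambda^+(i)).$$

Under (3), the first number is below $p-\varepsilon$ and the second exceeds $p$. Consistency therefore excludes (3).

By Lemma 9, more than $(1-\gamma)|I|$ elements $i$ satisfy $\sum_jg_j<(1+2\gamma)\varepsilon/w$. For these, the Cauchy–Schwarz inequality gives

$$\sum_j\frac1{g_j}\ge\frac{d^2w}{(1+2\gamma)\varepsilon}.$$

Now draw $i$ uniformly from $I$, independently of $u$. Each $(i_j+u_j)/B$ is uniform on $[0,1]$, so $\mathbb E[1/g_j]$ equals the number of pieces in component $j$. Thus

$$\sum_j(\nu_j+B)\ge\frac{(1-\gamma)d^2w}{(1+2\gamma)\varepsilon}.$$

*(iv) Summation.* The projections of distinct boxes are disjoint, so

$$|C|\ge\frac{(1-\gamma)^2}{1+2\gamma}\cdot\frac{\alpha d^2}{\varepsilon}-dB|S| .$$

The construction also applies to $(p+\eta,\varepsilon+2\eta)$ for small $\eta$, with the same $B$ and $S$. By Lemma 4, the displayed bound holds for $N(d,p,\varepsilon)$. Multiply by $\varepsilon$, let $\varepsilon\to0$, and then let $\gamma\to0$. □

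### 3.3. Growing Dimension

The same formula holds for tolerances that decrease more slowly than any power of $1/d$.

**Theorem 11** *There is an absolute constant $c$ such that, for fixed $p$ and $d\to\infty$,*

$$N(d,p,\varepsilon)=(1+o(1))\,\frac{\alpha d^2}\varepsilon\qquad\text{uniformly for }\ 0<\varepsilon\le\exp\big(-c\sqrt{\ln d\ln\ln d}\big).$$

**Proof:** Only the lower bound needs proof.

*(i) Parameters.* Put

$$r=\Big\lceil\sqrt{\ln d/\ln\ln d}\Big\rceil,\quad L=\big\lceil(3rd)^{1/(r-2)}\big\rceil,\quad D=2L+1,\quad m=2r^2D .$$

For large $d$, Lemma 7(ii) provides a $(d-1)$-frame, to which we apply Lemma 8. We have

$$\frac{|S|}{|K|}=(1+r^{-2})^{-r}\ge1-\frac1r,\qquad\frac{|P|}{|K|}\le\Big(\frac2{r^2}\Big)^r\le p .$$

Moreover, for an absolute constant $c'$,

$$\ln|S|\le\ln d+O\Big(r\ln r+\frac{\ln d}r\Big)\le\ln d+c'\sqrt{\ln d\ln\ln d}.$$

*(ii) The distribution.* With probability $\alpha$, let $\xi=(\zeta,0)$. With probability $p$, let the first $d-1$ components form a fixed point below all boxes, and let $\xi_d$ be uniform on $(0,1)$. With $w=\alpha/|K|$, $t\in[0,1]^{d-1}$, and $\tau\in[0,1]$,

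$$F(z^s+t,\tau)=w\Big(\kappa+\sum_{j<d}t_j\Big)+p\tau .$$

The first term is at most $w|P|\le p$. Hence, for every $t$, some $\tau$ makes $F$ equal to $p$.

*(iii) Counting.* Let $C$ be $\varepsilon$-consistent and fix $s$. Let $g_j$ be the length of a longest open subinterval of $[z_j^s,z_j^s+1]$ without cut points.

Suppose that $w\sum_{j<d}g_j>\varepsilon$. The product of these subintervals then contains points $z^s+t$ and $z^s+t'$ with $w\sum_j(t_j-t_j')>\varepsilon$. Append to both the $\tau$ for which $F(z^s+t,\tau)=p$. The resulting points violate consistency.

Thus $\sum_{j<d}g_j\le\varepsilon/w$. The projections of the box therefore contain at least $\sum_{j<d}(1/g_j-1)\ge(d-1)^2w/\varepsilon-d$ cut points. Summing over $s$ and applying Lemma 4 with $\eta\to0$ gives

$$N(d,p,\varepsilon)\ge\Big(1-\frac1r\Big)\frac{\alpha(d-1)^2}\varepsilon-d^2\exp\big(c'\sqrt{\ln d\ln\ln d}\big).$$

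The theorem follows with $c=2c'$. □

## 4. Binarization with a Fixed Tolerance

In this section, we show that Theorem 11 fails for fixed $\varepsilon$, although the exponent of $d$ remains 2.

### 4.1. A Subquadratic Set of Cut Points

Consider a bipartite graph whose two sides are finite probability spaces with positive weights. The *density* of a pair $(V,W)$ of vertex sets is the product measure of the edges in $V\times W$, divided by the measure of $V\times W$. The pair is *$\eta$-regular* if the density changes by at most $\eta$ when $V$ and $W$ are replaced by subsets of relative measure at least $\eta$.

**Lemma 12** (Szemerédi, 1978; weighted bipartite form) *For $0<\eta<1$, each side can be partitioned into at most $M(\eta)$ parts so that the pairs that are not $\eta$-regular have total measure at most $\eta$. Here $M(\eta)$ is a tower of twos of height $O(\eta^{-5})$.*

The usual proof covers weights. While the conclusion fails, refine the partitions by the subsets that witness irregularity. This raises the mean square density by at least $\eta^5$ and turns at most $k$ parts into at most $k2^k$.

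We write $\log^*$ for the iterated logarithm.

**Theorem 13** *For every $\lambda\ge1$, with $\eta=\varepsilon^2/(12\lambda^2)$,*

$$N(d,p,\varepsilon)\le\frac{2d^2}\lambda+\frac{9\lambda^2M(\eta)}{\varepsilon^2}\,d.\tag{6}$$

*In particular, for fixed $p$ and $\varepsilon$, we have $N(d,p,\varepsilon)=O\big(d^2/(\log^*d)^{1/10}\big)=o(d^2)$.*

**Proof:** Let the realizations be $\omega^k$, $k\in\Omega$, with probabilities $\pi_k>0$.

*(i) Construction.* Start with the quantile grids of mesh $\lambda/d$, whose gaps we call *coarse*. To *refine* a coarse gap is to insert at most $2\lambda/\varepsilon$ quantiles that divide it into open intervals of probability at most $\varepsilon/(2d)$.

While the current set is not $\varepsilon$-consistent, perform a step $s=1,2,\dots$ as follows. Choose $y^s$ with $F(y^s)\ge p$ and $F(\lfloor y^s\rfloor)<p-\varepsilon$. Then, for every $j$ such that $y^s_j$ lies in an unrefined coarse gap, refine that gap.

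*(ii) Marked pairs.* At the start of step $s$, the realizations with $\omega^k\le y^s$ and $\omega^k\not\le\lfloor y^s\rfloor$ have total probability above $\varepsilon$. Each satisfies $\omega_j^k\in(\lfloor y^s\rfloor_j,y_j^s]$ for some $j$, and this interval lies in a coarse gap. The intervals that lie in previously refined gaps account for probability at most $\varepsilon/2$.

For each remaining realization $k$, choose a $j$ such that $\omega_j^k$ and $y^s_j$ lie in one coarse gap that is refined at step $s$. We *mark* the pair $(s,k)$ with color $j$.

Every step thus refines a new gap, so the process stops after some number $T$ of steps. Assume $T\ge1$, since otherwise (6) is clear. Give every pair $(s,k)$ the weight $\pi_k$. Then:

- (a) The marked pairs have total weight at least $\varepsilon T/2$.
- (b) For given $k$ and $j$, at most one pair $(s,k)$ has color $j$, because a gap is refined only once.
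- (c) For given $s$ and $j$, the pairs $(s,k)$ of color $j$ have weight at most $\lambda/d$.

*(iii) Regular pairs.* Join $s\in\{1,\dots,T\}$ to $k\in\Omega$ if $\omega^k\le y^s$. Every marked pair is an edge. Apply Lemma 12 with the uniform measure on the steps and with $\pi$ on $\Omega$. Call a pair of parts *good* if it is $\eta$-regular and has density above $\eta$. The edges outside good pairs have weight at most $2\eta T$.

For a part $V$ of steps, let $a_j(V)$ be the least number $a$ such that at least $\eta|V|$ steps in $V$ have $y_j^s\le a$. For a part $W$ of realizations, let $b_j(W)$ be the greatest number $b$ such that $\{k\in W:\omega_j^k\ge b\}$ has probability at least $\eta\pi(W)$. If $(V,W)$ is good, an edge joins these two subsets. Hence

$$b_j(W)\le a_j(V)\qquad\text{for all }j.\tag{7}$$

*(iv) Number of steps.* Consider the marked pairs $(s,k)\in V\times W$ of color $j$, over all good pairs $(V,W)$.

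By (b), those with $\omega^k_j>b_j(W)$ have total weight at most $\eta$.

The others satisfy $\omega_j^k\le a_j(V)$, by (7). Then either $y_j^s<a_j(V)$, or the gap of component $j$ refined at step $s$ contains $a_j(V)$. The first alternative holds for fewer than $\eta|V|$ steps of $V$, and the second for at most one. By (c), these pairs have total weight at most $(\lambda/d)(\eta T+M(\eta))$.

Summing over the $d$ colors and using (a), we obtain

$$\varepsilon T/2\le2\eta T+\eta d+\lambda\eta T+\lambda M(\eta).$$

Since $(2+\lambda)\eta\le\varepsilon/4$, it follows that $T\le4(\eta d+\lambda M(\eta))/\varepsilon$.

*(v) Size.* Each step adds at most $2\lambda d/\varepsilon$ cut points. Therefore

$$|C|\le\frac{d^2}\lambda+d+\frac{8\lambda d}{\varepsilon^2}\big(\eta d+\lambda M(\eta)\big),$$

which implies (6).

For the last claim, take $\lambda=c_0\varepsilon(\log^*d)^{1/10}$ with a small absolute constant $c_0$. Then $\eta^{-5}=12^5c_0^{10}\log^*d$, so $\lambda\ge1$ and $M(\eta)\le\sqrt d$ for large $d$. □

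The regularity lemma is used only in the analysis. The construction itself adds cut points where consistency is violated.

### 4.2. A Nearly Quadratic Lower Bound

A matching is *induced* if no other edge joins two of its vertices. The next lemma is a bipartite form of the geometric construction of Alon et al. (2013). We include a short proof.

**Lemma 14** *For all large $d$, there is a bipartite graph with $m\ge d^{1-O(1/\ln\ln d)}$ vertices on each side and $(1-o(1))m^2$ edges, whose edges can be colored with at most $d$ colors so that each color class is an induced matching.*

**Proof:** Let $r$ be the largest integer with $(30L)^r\le d$, where $L=\lfloor r^{1/5}\rfloor$. Both sides are copies of $\{1,\dots,L\}^r$, so $m=L^r$. Maximality gives $d<(60L)^{r+1}=me^{O(r)}$. Since $r=O(\ln d/\ln\ln d)$, the bound on $m$ follows.

Let $\mu$ be the mean of $\|k-s\|^2$ over all pairs $(s,k)$. Join $s$ and $k$ if $\big|\|k-s\|^2-\mu\big|\le r$. The variance is at most $rL^4$. By Chebyshev's inequality, at most a fraction $r^{-1/5}$ of the pairs are not edges.

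At most $e^{2r}\big(\sum_{i\in\mathbb Z}e^{-i^2}\big)^r\le15^r$ integer vectors have squared norm at most $2r$. A greedy labeling $\chi$ with $15^r$ labels therefore ensures that $\|s-s'\|^2>2r$ for distinct points with equal labels. Give the edge $(s,k)$ the color $(s+k,\chi(s))$. There are at most $(30L)^r$ colors.

Distinct edges $(s,k)$ and $(s',k')$ of one color have $s\ne s'$ and $k\ne k'$. By the parallelogram law,

$$\|k-s'\|^2=\|k'-s\|^2=\tfrac12\big(\|k-s\|^2+\|k'-s'\|^2\big)-\|s-s'\|^2<\mu-r .$$

Hence neither $(s',k)$ nor $(s,k')$ is an edge. □

**Theorem 15** *There is an absolute constant $c$ with the following property. Fix $0<\varepsilon_0<p<1$. For all sufficiently large $d$ and all $\varepsilon\in(0,\varepsilon_0]$,*

$$N(d,p,\varepsilon)\ge\frac{d^{\,2-c/\ln\ln d}}\varepsilon .$$

**Proof:** *(i) The distribution.* Take the graph of Lemma 14 with colors $1,\dots,d-2$, and number each side $1,\dots,m$. Put

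$$w=\frac{p\varepsilon}{\varepsilon_0},\qquad\eta=\min\Big\{\frac\alpha2,\frac{1-\varepsilon_0/p}4\Big\},\qquad R=\Big\lceil\frac\alpha{2w}\Big\rceil .$$

For $l=1,\dots,R$, define realizations $\omega^{lk}$ and test points $y^{ls}$. For $j\le d-2$, let

$$\omega_j^{lk}=\begin{cases}lm+s&\text{if the edge }(s,k)\text{ has color }j,\\0&\text{if color }j\text{ does not occur at }k,\end{cases}\qquad y_j^{ls}=\begin{cases}lm+s&\text{if color }j\text{ occurs at }s,\\(R+1)m&\text{otherwise.}\end{cases}$$

The last two components of both vectors are $(l,-l)$.

Give each $\omega^{lk}$ probability $w/m$. Place mass $p-(1-\eta)w\ge0$ at a point below all test points. The total so far is at most $p+\eta w+\alpha/2\le1$. Place the remainder at a point strictly above all test points.

*(ii) Sufficient test points.* The last two components show that $\omega^{l'k}\le y^{ls}$ requires $l'=l$.

If $(s,k)$ is an edge, then $\omega^{lk}\le y^{ls}$. Indeed, a component $j\le d-2$ needs checking only if color $j$ occurs at both $s$ and $k$. The color class is induced, so $(s,k)$ itself has color $j$, and the two components are equal.

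For large $d$, at least $m/2$ vertices $s$ have degree at least $(1-\eta)m$. For them, $F(y^{ls})\ge p$ for all $l$.

*(iii) Counting.* Let $C$ be $\varepsilon$-consistent. Fix such an $s$ and an $l$, and let $\nu$ be the number of $j\le d-2$ with $lm+s\in C_j$. If $(s,k)$ has color $j$, then $\omega^{lk}\le\lfloor y^{ls}\rfloor$ requires $lm+s\in C_j$. The edges at $s$ have distinct colors, and $s$ has at most $\eta m$ non-neighbors. Hence

$$p-\varepsilon\le F(\lfloor y^{ls}\rfloor)\le p-(1-\eta)w+w(\eta+\nu/m).$$

This gives $\nu/m\ge1-2\eta-\varepsilon_0/p\ge(1-\varepsilon_0/p)/2$. The numbers $lm+s$ are distinct for distinct pairs $(l,s)$, so

$$|C|\ge\frac{Rm^2}4\Big(1-\frac{\varepsilon_0}p\Big)\ge\frac{\alpha\varepsilon_0(p-\varepsilon_0)}{8p^2}\cdot\frac{m^2}\varepsilon .$$

The bound on $m$ in Lemma 14 completes the proof. □

Thus $d^{2-o(1)}$ cut points can be necessary even to distinguish reliability at least $0.99$ from reliability below $0.01$. The two theorems also have a consequence that involves no probability level.

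**Corollary 16** *Fix $0<\delta<1/2$. Every $d$-variate distribution function is uniformly within $\delta$ of that of a distribution supported on a grid $\prod_jC_j$ with $\sum_j|C_j|=o(d^2)$. For some distributions, every such grid has $\sum_j|C_j|\ge d^{2-o(1)}$.*

**Proof:** Put $\tau=\delta/3$. At the cost of an error $\tau$, assume that $F$ has finite support. Let $C$ contain the largest value of each component, and the $\tau$-consistent sets of Theorem 13 for all levels $2\tau,3\tau,\dots$ below 1. Rounding $\xi$ up to this grid gives the distribution function $F(\lfloor y\rfloor)$. By Lemma 2(b), it is within $2\tau$ of $F(y)$.

Conversely, the distribution function of a law on the grid depends only on $\beta(y)$. If it is within $\delta$ of $F$, then $C$ is $2\delta$-consistent for $(F,p)$ for every $p\in(2\delta,1)$. Theorem 15 applies. □

## 5. Binarization under Gaussian Dependence

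We finally show that a common dependence model avoids the quadratic growth. Let $\Phi$ be the standard normal distribution function. We say that $F$ has a *Gaussian copula* if $\xi_j=F_j^{-1}(\Phi(G_j))$ for a Gaussian vector $G$ with standard components. The marginals and correlations are arbitrary, so independent components are included. We have $1-F(y)=\Psi(u)$, where $u_j=1-F_j(y_j)$ and

$$\Psi(u)=\mathbb P\big(\Phi(G_j)>1-u_j\text{ for some }j\big).$$

The next lemma rests on the projection argument of Nazarov (2003); see also Chernozhukov et al. (2017).

**Lemma 17** *For $u\in[0,\alpha]^d$ and $\rho\ge1$, we have $\Psi(\min(\rho u,\alpha))\le\rho\Psi(u)$, where the minimum is componentwise.*

**Proof:** By continuity, assume that $u>0$ and that $G$ is nonsingular. Write $G_j=\langle a_j,Z\rangle$, with $Z$ standard Gaussian and $a_1,\dots,a_d$ distinct unit vectors. Then $\Psi(u)=\mathbb P(Z\notin Q)$, where $Q=\{z:\langle a_j,z\rangle\le t_j,\ j\in J\}$ and $t_j=\Phi^{-1}(1-u_j)$. Also,

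$$\partial_j\Psi(u)=\mathbb P(G_i\le t_i,\ i\ne j\mid G_j=t_j).$$

The prism $\{z+\tau a_j:z\in Q,\ \langle a_j,z\rangle=t_j,\ \tau>0\}$ lies outside $Q$ and has Gaussian measure $u_j\partial_j\Psi(u)$. The prisms are disjoint, because $z$ is the point of $Q$ nearest to $z+\tau a_j$. Hence $\sum_ju_j\partial_j\Psi(u)\le\Psi(u)$.

The continuous, piecewise smooth function $\psi(\rho)=\Psi(\min(\rho u,\alpha))$ therefore satisfies $\rho\psi'(\rho)\le\psi(\rho)$. Thus $\psi(\rho)/\rho$ is nonincreasing. □

**Theorem 18** *If $F$ has a Gaussian copula, then*

$$n(F,p,\varepsilon)\le d\left\lceil\frac{\ln(d+1)}{\ln(1+\varepsilon/(2\alpha))}\right\rceil ,$$

*with cut points that do not depend on the correlations. Conversely, for $d\ge2$ and $\varepsilon\le\alpha p/8$, some distribution with independent components satisfies $n(F,p,\varepsilon)\ge\alpha p\,d\lfloor\log_2d\rfloor/(16\varepsilon)$.*

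**Proof:** *(i) Upper bound.* Put $\rho=1+\varepsilon/(2\alpha)$ and $\sigma_i=(\alpha/d)(\rho^i-1)$, so that $\sigma_i=\rho\sigma_{i-1}+\varepsilon/(2d)$. Take the cut points

$$c_{ij}=F_j^{-1}\big(1-\min(\sigma_i,\alpha)\big),\qquad1\le i\le\lceil\ln(d+1)/\ln\rho\rceil .$$

Let $F(y)\ge p$. Then $u_j=1-F_j(y_j)\le\alpha$, so $\sigma_{i-1}\le u_j\le\sigma_i$ for an index $i$ in this range. Hence $y_j\ge c_{ij}$, and

$$1-F_j(\lfloor y\rfloor_j)\le\min(\sigma_i,\alpha)\le\min(\rho u_j,\alpha)+\frac\varepsilon{2d}.$$

The union bound and Lemma 17 give $1-F(\lfloor y\rfloor)\le\rho\alpha+\varepsilon/2=\alpha+\varepsilon$.

*(ii) Lower bound.* Let $F(y)=\exp(\sum_jy_j)$ for $y\le0$, and let $C$ be $\varepsilon$-consistent. Put $a=\ln(1/p)$ and $\delta=\ln(p/(p-\varepsilon))$. For each power of two $m$ with $1\le m\le d/2$, let $I_m=(-a/m,-a/(2m))$. These $\lfloor\log_2d\rfloor$ intervals are disjoint.

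Suppose that $m$ components each have an open subinterval of $I_m$ that is longer than $\delta/m$ and free of cut points. In each, choose $y_j$ and $y_j'$ with $y_j-y_j'>\delta/m$. Give the other components of $y$ and $y'$ common nonpositive values such that $\sum_jy_j=-a$. Then $F(y)=p$, $F(y')<p-\varepsilon$, and $\beta(y)=\beta(y')$, a contradiction.

So at least $d/2$ components have at least $a/(2\delta)-1$ cut points in $I_m$. Since $a\ge\alpha$ and $\delta\le2\varepsilon/p$, this number is at least $\alpha p/(8\varepsilon)$. Summing over $m$ gives the bound. □

For $d=100$, $p=0.9$, and $\varepsilon=0.01$, Theorem 18 uses at most 9,500 cut points, against 100,000 in Proposition 5.

## 6. Conclusion

With a tolerance on the probability level, the number of cut points can be bounded independently of the scenarios. For each $d\ge3$ and vanishing tolerance, no selection rule improves the worst-case leading term of equally spaced marginal quantiles. For a fixed tolerance, adapting the cut points to the joint distribution saves a factor that tends to infinity with $d$, but in the worst case it saves no power of $d$. Under a Gaussian copula, nearly a full factor $d$ is saved.

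Two quantitative questions remain open. For fixed $\varepsilon$, the ratio $d^2/N(d,p,\varepsilon)$ lies between a power of $\log^*d$ and $d^{O(1/\ln\ln d)}$, and we have not determined its order. We also do not know the slowest decay of $\varepsilon$ for which Theorem 11 remains true.
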